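# The Self-Adaptive Stepsize of the Inertial Gradient Method on Least Squares Problems: A Denjoy–Carleman Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which stepsizes the inertial method of Kankam and Cholamjiak selects on an unregularized least squares problem $f(x)=\frac12\|Ax-b\|^2$. We show that they are governed by the power method estimates $\ell_n=(\|(A^*A)^n\nabla f(x^1)\|/\|\nabla f(x^1)\|)^{1/n}$. The operator $A$ may be unbounded, provided that a minimizer exists and the initial error lies in the domain of every power of $A^*A$. The inertia either tends to $\theta<1$, in which case we put $\gamma=0$, or is of Nesterov type with limit $\theta=1$ and growth exponent $\gamma\in(0,1]$. If the stepsize parameter satisfies $\delta(1+\theta)<1$, the iterates converge strongly, and the best objective error at the extrapolated points is $O(\ell_n/n^{1+\gamma})$. The limit is a minimizer for every initial stepsize if and only if $\sum n^\gamma/\ell_n=\infty$. If $\delta(1+\theta)>1$, the iterates can be unbounded.

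**MSC:** 65K05; 90C25; 65J10; 47B25

**Keywords:** inertial method; self-adaptive stepsize; least squares; unbounded operator; quasi-analytic vector

## 1. Introduction and Preliminaries

Linear inverse problems and elliptic equations both lead to the problem

$$\min_{x\in H} f(x),\qquad f(x)=\tfrac12\|Ax-b\|^2, \tag{1.1}$$

where $H$ is a real Hilbert space and $A$ is linear. The gradient of $f$ has Lipschitz constant $L=\|A\|^2$. This constant is infinite for a differential operator and very large for its discretizations.

When $L$ is finite and known, one can use the method FISTA of Beck and Teboulle [2]. For (1.1) it takes the following form.

**Algorithm 1.1.** Let $t_1=1$, $t_{n+1}=(1+\sqrt{1+4t_n^2})/2$ and $x^0=x^1$. Compute

$$z^n=x^n+\frac{t_n-1}{t_{n+1}}(x^n-x^{n-1}),\qquad x^{n+1}=z^n-\frac1L\nabla f(z^n).$$

Other sequences $(t_n)$ are studied in [3, 4].

In 2023, Kankam and Cholamjiak [1] replaced $1/L$ in the inertial proximal gradient method by a running minimum $\alpha_n$ of secant quotients multiplied by a parameter $\delta$ (Algorithm 2.1 below). Their method can be run without knowing $L$, but its analysis rests on the bound $\alpha_n\ge\min\{\alpha_1,\delta/L\}$. Liu, Wang and Liu [5] combined FISTA with a related nonmonotone rule.

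Without inertia, Malitsky and Mishchenko [6] showed that secant stepsizes with $\delta\le1/\sqrt2$ keep the iterates in a ball whose radius does not involve $L$. See [7, 8] for other rules, [9] for Hölder continuous gradients and [10] for an accelerated method. The a priori rates in this literature use the smoothness of $f$ on a ball or on the whole space. For (1.1), the Lipschitz constant on every ball is $L$, so these rates degenerate as $L\to\infty$.

For quadratics in finite dimension, Dai and Yang [11] and Wang et al. [12] studied other adaptive rules, designed to approach the best constant stepsize. The closest result we know for unbounded operators is due to Caruso and Michelangeli [13], who proved convergence of the conjugate gradient method for quasi-analytic data. A vector $v$ is *quasi-analytic* for an operator $Q$ if $\sum\|Q^nv\|^{-1/n}=\infty$ [14].

This work asks what stepsize the rule of [1] actually learns on (1.1), and whether that stepsize is large enough to reach a solution when $\delta/L$ gives no information. Under the assumptions of Section 2, we bound the stepsizes from above, and their geometric means from below, in terms of $1/\ell_n$. When $\delta(1+\theta)<1$, this gives a rate with $\ell_n\le L$ in place of $L$, and a necessary and sufficient condition for reaching a solution.

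For the summable inertia of [1] and every $\delta\in(0,1)$, the condition is exactly quasi-analyticity of $\nabla f(x^1)$. For the inertia of FISTA and $\delta<1/2$, it is strictly weaker. We know of no earlier criterion of this kind for an adaptive gradient method. We treat only the case in which the nonsmooth term of [1] is zero.

We use the spectral theorem and Carleman's inequality [17]: for nonnegative numbers $c_n$,

$$\sum_{n\ge1}(c_1\cdots c_n)^{1/n}\le \mathrm e\sum_{n\ge1}c_n. \tag{1.2}$$

The use of (1.2) in questions of quasi-analyticity goes back to Carleman.

Section 2 contains the theorems and their proofs. Section 3 works out examples, and Section 4 concludes.

## 2. Main Results

We make two standing assumptions.

**(A1)** $A$ is a closed, densely defined operator from $H$ to a real Hilbert space, and (1.1) has a solution. Let $x_*$ be the solution nearest to $x^1$, and put $Q=A^*A$. The error $e=x^1-x_*$ is nonzero and lies in the domain of $Q^k$ for every $k$.

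The domain condition is automatic for bounded $A$. We write $\nabla f(x)=Q(x-x_*)$ whenever this is defined. It is the only subgradient of $f$ at $x$, and $f(x)-f(x_*)=\frac12\langle\nabla f(x),x-x_*\rangle$.

**(A2)** The inertial parameters satisfy $\theta_n\ge0$ and $\theta_n\to\theta\in[0,1]$. If $\theta<1$, we put $\gamma=0$. If $\theta=1$, we assume that there are $\gamma\in(0,1]$ and $t_n\ge1$ with

$$\theta_n=\frac{t_n-1}{t_{n+1}}\ \text{ for large } n,\qquad t_n\asymp n^\gamma,\qquad \limsup_{n\to\infty}\,(t_{n+1}-t_n)<1.$$

Here $\asymp$ means that the ratio lies between two positive constants. Summable inertia has $\theta=\gamma=0$. FISTA and the schedule used in the experiments of [1] have $\theta=\gamma=1$.

For problem (1.1), the method of [1] is as follows.

**Algorithm 2.1.** Given $\delta>0$, $\alpha_1>0$ and $x^0=x^1$, compute

$$z^n=x^n+\theta_n(x^n-x^{n-1}),\qquad x^{n+1}=z^n-\alpha_n\nabla f(z^n),$$

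$$\alpha_{n+1}=\min\left\{\alpha_n,\ \frac{\delta\|z^n-x^{n+1}\|}{\|\nabla f(z^n)-\nabla f(x^{n+1})\|}\right\},$$

with $\alpha_{n+1}=\alpha_n$ if the denominator vanishes.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\delta$ and the inertial sequence. They do not depend on $A$, $x^1$ or $\alpha_1$.

Put $G^n=\nabla f(z^n)$ and $d^n=z^n-x^{n+1}=\alpha_nG^n$. The stepsize rule gives

$$\alpha_{n+1}\|Qd^n\|\le\delta\|d^n\|, \tag{2.1}$$

with equality and $d^n\ne0$ whenever $\alpha_{n+1}<\alpha_n$. Moreover,

$$\nabla f(x^{n+1})=G^n-Qd^n,\qquad G^{n+1}=(1+\theta_{n+1})\nabla f(x^{n+1})-\theta_{n+1}\nabla f(x^n). \tag{2.2}$$

Hence $\alpha_{n+1}\|\nabla f(x^{n+1})\|\le(1+\delta)\|d^n\|$ and $\|d^{n+1}\|\le C\max_{j\le n}\|d^j\|$. It follows that

$$\|d^n\|\le C^n\|d^1\|. \tag{2.3}$$

Let $\mu$ be the spectral measure of $e$ with respect to $Q$. It has no atom at $0$, because $e\perp\ker Q$. For a spectral value $\lambda$, put $a_n=\alpha_n\lambda$ and define polynomials in $\lambda$ by

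$$p_0=p_1=1,\qquad q_n=p_n+\theta_n(p_n-p_{n-1}),\qquad p_{n+1}=(1-a_n)q_n. \tag{2.4}$$

Then $x^n-x_*=p_n(Q)e$ and $z^n-x_*=q_n(Q)e$. Since $(a_n)$ is nonincreasing, induction in (2.4) shows:

$$\text{if } a_n>1,\text{ then } p_j \text{ and } q_j \text{ have sign } (-1)^{j-1} \text{ for } 1\le j\le n+1. \tag{2.5}$$

Let $\nu$ be the probability measure $\lambda^2\,d\mu/\|G^1\|^2$. We write $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$ for the $L^2$ norms, and we put

$$\ell_n=\left(\frac{\|Q^nG^1\|}{\|G^1\|}\right)^{1/n}=\|\lambda^n\|_\nu^{1/n},\qquad \varepsilon_n=\min\left\{\frac{\|G^j\|}{\|G^1\|}: j\le n,\ G^j\ne0\right\}.$$

The sequence $(\ell_n)$ is nondecreasing, and its limit is $\sup\operatorname{supp}\mu\le L$. Finally, put

$$\tau_\theta=\frac{2+2\theta}{1+2\theta}.$$

This is the known stability limit for $\alpha L$ when the stepsize $\alpha$ and the inertia $\theta$ are constant (see [15]).

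**Theorem 2.2.** *Assume (A1) and (A2). For all $n\ge1$, the following hold.*

1. *For each $\tau>\tau_\theta$ there is $C_\tau$, depending only on $\tau$, $\delta$ and the inertial sequence, such that*
$$(\alpha_{n+1}\ell_n/\tau)^n\le1+C_\tau\|d^n\|/\|d^1\|.$$
*In particular, $\alpha_{n+1}\le C/\ell_n$.*
2. $(\alpha_1\cdots\alpha_n)^{1/n}\ge\min\{\alpha_1,\ c\,\varepsilon_n^{1/n}/\ell_n\}$.

*Proof.* (1) For $n=1$, (2.1) gives $\alpha_2\ell_1\le\delta$. Let $n\ge2$, and consider $\lambda$ with $y:=a_{n+1}/\tau\ge1$. For $j\le n$ we have $a_j-1\ge\tau y-1\ge(\tau-1)y$. By (2.5),

$$|q_2|\ge a_1-1\ge\frac{\alpha_1}{\alpha_{n+1}}(\tau-1)y$$

and

$$|q_{j+1}|=(1+\theta_{j+1})(a_j-1)|q_j|+\theta_{j+1}(a_{j-1}-1)|q_{j-1}|\qquad(2\le j<n). \tag{2.6}$$

Choose $j_0\ge3$ such that $(\tau-1)(1+2\theta_{j+1})\ge1$ for $j\ge j_0$. For such $j$, the concave function $u\mapsto(\tau-u)(1+\theta_{j+1}+\theta_{j+1}u)$ is at least $1$ at $u=0$ and at $u=1$. Its value at $u=1/y$ gives

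$$(\tau y-1)\big((1+\theta_{j+1})y+\theta_{j+1}\big)\ge y^2. \tag{2.7}$$

With $c_\tau=\min\{1,\tau-1\}^{j_0}$, we obtain

$$|q_j|\ge c_\tau\frac{\alpha_1}{\alpha_{n+1}}\,y^{j-1}\qquad(2\le j\le n).$$

For $j\le j_0$ this follows from the first term of (2.6). For larger $j$ it follows by induction from (2.6) and (2.7).

Thus $\alpha_na_{n+1}|q_n|\ge c_\tau\alpha_1y^n$ on $\{y\ge1\}$. On the other hand, (2.1) says that

$$\|\alpha_na_{n+1}q_n\|_\nu\le\delta\alpha_1\|d^n\|/\|d^1\|.$$

Hence $\|y^n\|_\nu\le1+(\delta/c_\tau)\|d^n\|/\|d^1\|$, which is the first claim. Taking $\tau=3$ and using (2.3) gives the second.

(2) We may assume that $\alpha_{n+1}<\alpha_1$. Let $m\le n$ be the last index with $\alpha_{m+1}<\alpha_m$. Then $\alpha_{n+1}=\alpha_{m+1}$, and equality in (2.1) gives $\|a_{n+1}q_m\|_\nu=\delta\|q_m\|_\nu$. With $B=\{\lambda:a_{n+1}>\delta/2\}$, the triangle inequality yields

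$$\|a_{n+1}q_m\mathbf 1_B\|_\nu\ge\tfrac\delta2\|q_m\|_\nu\ge\tfrac\delta2\varepsilon_n.$$

By (2.4), $|q_m|\le C^m\prod_{j<m}\max\{1,a_j\}$. On $B$ we have $a_j>\delta/2$ for all $j\le n$, so $a_{n+1}|q_m|\le C^na_1\cdots a_n$ there. Therefore $\frac\delta2\varepsilon_n\le C^n\alpha_1\cdots\alpha_n\,\ell_n^n$. ∎

We next need a stability estimate that does not involve $L$. Until the end of the proof of Theorem 2.7, assume that $\delta(1+\theta)<1$.

Following Attouch and Cabot [3], we use numbers $t_n\ge1$ with $t_n=1+\theta_nt_{n+1}$ for all $n\ge1$. If $\theta=1$, take them from (A2) and redefine the first few by this relation. If $\theta<1$, put $t_n=1+\sum_{i\ge n}\theta_n\cdots\theta_i$, which tends to $1/(1-\theta)$. In both cases $t_n\asymp n^\gamma$ and $\sum1/t_n=\infty$.

Put $\beta_n=(t_{n+2}-1)/t_{n+1}$. We can fix $\beta\in[0,1]$, $\eta\in(0,1]$ and $n_0\ge2$ such that, with $\omega=1+\beta$,

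$$\omega\delta<1,\qquad \beta_n\le\min\{\beta,\ 1-\eta/t_{n+1}\}\quad(n\ge n_0-1). \tag{2.8}$$

Indeed, take $\beta=1$ if $\theta=1$. Otherwise $\beta_n\to\theta$, and we take $\beta$ slightly larger than $\theta$. Note that (2.8) gives $t_{n+1}\le t_n+1$ for $n\ge n_0$.

Define

$$X_n=(t_{n+1}-1)p_n,\qquad W_n=p_n+(t_n-1)(p_n-p_{n-1}),$$

$$Z_n=X_n+W_n=t_{n+1}q_n,\qquad D_n=a_nZ_n.$$

Then (2.4) gives

$$W_{n+1}=W_n-D_n,\qquad X_{n+1}=\beta_n(1-a_n)Z_n, \tag{2.9}$$

$$q_n=\Big(1-\frac1{t_{n+1}}\Big)p_n+\frac{W_n}{t_{n+1}},\qquad p_{n+1}=\Big(1-\frac1{t_{n+1}}\Big)p_n+\frac{W_{n+1}}{t_{n+1}}. \tag{2.10}$$

Since $D_n(Q)e=t_{n+1}d^n$, inequality (2.1) reads

$$\|a_{n+1}D_n\|_\mu\le\delta\|D_n\|_\mu. \tag{2.11}$$

The sets $S_n=\{\lambda>0:a_n\le1\}$ increase with $n$. Let $S$ be their union. The next two lemmas describe a spectral component before and after it enters these sets.

**Lemma 2.3.** *If $n\ge n_0$ and $a_n>1$, then*

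$$|W_{n+1}|\le(a_n-1/\omega)|Z_n|,\qquad |X_{n+1}|\le\beta(a_n-1)|Z_n|,\qquad |Z_{n+1}|\le(\omega a_n-1)|Z_n|.$$

*Proof.* Let $j\le n$. By (2.5), $X_jW_j\ge0$, so $|Z_j|=|X_j|+|W_j|$. By (2.9),

$$|W_{j+1}|=a_j|Z_j|-|W_j|\ge(a_j-1)|Z_j|,\qquad |X_{j+1}|=\beta_j(a_j-1)|Z_j|.$$

The case $j=n-1$ gives $|X_n|\le\beta|W_n|$, hence $|W_n|\ge|Z_n|/\omega$. The case $j=n$ now gives the first two claims. Their sum gives the third, because $1/\omega+\beta\ge1$. ∎

For $\lambda\in S_n$ we use the energy

$$E_n=(1-a_n)W_n^2+a_nX_n^2=W_{n+1}^2+a_n(1-a_n)Z_n^2. \tag{2.12}$$

The two expressions agree because both equal $W_n^2-2a_nW_nZ_n+a_nZ_n^2$.

**Lemma 2.4.** *If $n\ge n_0$ and $\lambda\in S_n$, then*

1. $E_{n+1}\le(1-a_{n+1})E_n$;
2. $E_n-E_{n+1}\ge a_{n+1}W_{n+1}^2+\eta\,a_n(1-a_n)Z_n^2/t_{n+1}$;
3. $a_nZ_{n+1}^2\le\big(a_n+\beta^2(1-a_n)\big)E_n$.

*For every $\lambda\in S$, the sequences $p_n$, $q_n$ and $W_n$ have a common limit $\Phi(\lambda)$. If $\Phi(\lambda)\ne0$, then $\sum t_{n+1}\alpha_n<\infty$.*

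*Proof.* Since $a_{n+1}(1-a_n)\le a_n(1-a_{n+1})$, (2.9) gives

$$E_{n+1}\le(1-a_{n+1})\big[W_{n+1}^2+\beta_n^2a_n(1-a_n)Z_n^2\big].$$

Together with (2.8) and (2.12), this proves (1) and (2). Claim (3) follows from $|Z_{n+1}|\le|W_{n+1}|+\beta(1-a_n)|Z_n|$ by the Cauchy–Schwarz inequality.

For the limit we adapt the argument of Attouch and Peypouquet [16]. Since $(1-a_n)Z_n^2\ge t_{n+1}^2p_{n+1}^2$ on $S_n$, claim (2) gives

$$\sum_n t_{n+1}a_np_{n+1}^2<\infty. \tag{2.13}$$

Put $u_n=p_n-p_{n-1}$ and $V_n=t_n^2(u_n^2+a_np_n^2)$. As in (2.12),

$$u_{n+1}^2+a_n(1-a_n)q_n^2=(1-a_n)\theta_n^2u_n^2+a_np_n^2.$$

For large $n$ it follows that

$$V_{n+1}\le(t_n-1)^2u_n^2+t_{n+1}^2a_np_n^2\le V_n-t_nu_n^2+3t_na_np_n^2.$$

The last term is summable by (2.13). Hence $V_n$ converges and $\sum V_n/t_n<\infty$, so $V_n\to0$. Thus $u_n$, $q_n-p_n$, $W_n-p_n$ and $a_nX_n^2$ all tend to zero.

If $\lim a_n>0$, then $p_n\to0$. Otherwise $p_n^2\to\lim E_n$, and $p_n$ converges because $u_n\to0$. The last claim follows from (2.13). ∎

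We now record the energy with which each component enters $S$. Put $r_n=\alpha_{n+1}/\alpha_n$ and define $U$ on $S$ by

$$U=\begin{cases}2(|X_{n_0}|+|W_{n_0}|)^2&\text{on } S_{n_0},\\ (1-r_m)D_m^2&\text{on } S_{m+1}\setminus S_m,\quad m\ge n_0.\end{cases}$$

The factor $1-r_m$ is the key point: a small reduction of the stepsize admits only a small amount of energy.

**Lemma 2.5.** *If $n\ge n_0$ and $\lambda\in S_n$, then*

$$E_n\le U,\qquad a_nZ_{n+1}^2\le\frac\omega2U,\qquad(1-\omega^2a_n^2)\,a_nZ_n^2\le\frac\omega2U.$$

*Proof.* Write $a=a_n$. The arithmetic–geometric mean inequality gives

$$\big(a+\beta^2(1-a)\big)\big(1-a+\beta^2a\big)\le\Big(\frac{1+\beta^2}2\Big)^2\le\frac\omega2. \tag{2.14}$$

We use induction on $n$. For $n=n_0$, both $E_n$ and $aZ_n^2$ are at most $U/2$, and Lemma 2.4(3) gives the remaining claim.

Let $n>n_0$ and $\lambda\in S_{n-1}$. Lemma 2.4(1) gives $E_n\le(1-a)U$. The second claim then follows from Lemma 2.4(3) and (2.14). The third follows from $aZ_n^2\le a_{n-1}Z_n^2\le\omega U/2$.

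Finally, let $n>n_0$ and $\lambda\in S_n\setminus S_{n-1}$. Put $v=1/a_{n-1}\in(0,1)$ and $D=D_{n-1}$, so that $U=(1-av)D^2$. By Lemma 2.3,

$$|W_n|\le(1-v/\omega)|D|,\qquad|X_n|\le\beta(1-v)|D|,\qquad|Z_n|\le(\omega-v)|D|.$$

Hence $E_n\le h(v)D^2$, where

$$h(v)=(1-a)(1-v/\omega)+a\beta^2(1-v)\le1-av.$$

This proves the first claim.

By Lemma 2.4(3), the second claim follows from

$$\big(a+\beta^2(1-a)\big)h(v)\le\frac\omega2(1-av).$$

Both sides are affine in $v$. At $v=0$ this is (2.14). At $v=1$ it holds because $h(1)=(1-a)\beta/\omega\le(1-a)/2$.

The third claim is trivial if $\omega a\ge1$. Otherwise $1-v/\omega\le1-av$. Since $y(1-y^2)\le1/2$ on $[0,1]$, we get

$$(1-\omega^2a^2)\,a(\omega-v)^2=\omega\cdot\omega a(1-\omega^2a^2)\cdot(1-v/\omega)^2\le\frac\omega2(1-av).$$

This completes the induction. ∎

**Theorem 2.6.** *Assume (A1), (A2) and $\delta(1+\theta)<1$. Let $K=\max\{\|x^1-x_*\|,\|x^2-x_*\|\}$. Then:*

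1. *$\|x^n-x_*\|\le CK$ for all $n$, and $(x^n)$ converges strongly.*
2. $\limsup_{n\to\infty}\alpha_{n+1}\ell_n\le\tau_\theta$.
3. *For all $n\ge1$,*
$$\min_{j\le n}f(z^j)-f(x_*)\le\frac{CK^2\max\{\ell_n,1/\alpha_1\}}{n^{1+\gamma}}.$$

*Proof.* (1) Since $\|d^1\|\le2K$, relations (2.3), (2.9) and (2.10) bound the $L^2(\mu)$ norms of $D_n$, $W_n$, $p_n$, $X_n$ and $Z_n$ by $CK$ for $n\le n_0$. For $n\ge n_0$ put

$$R_n=\int_{S_n}a_nU\,d\mu,\qquad M_n=\max\{\|D_n\|_\mu^2,\ \omega R_n\}.$$

Then $M_{n_0}\le CK^2$. Lemma 2.5 on $S_n$, and Lemma 2.3 off $S_n$, give

$$D_{n+1}^2\le r_n^2(\omega^2a_n^2-1)D_n^2+r_n^2\,\omega a_nU\,\mathbf 1_{S_n}.$$

Integrating and using (2.11), we obtain

$$\|D_{n+1}\|_\mu^2\le(\omega^2\delta^2-r_n^2)\|D_n\|_\mu^2+r_n^2\omega R_n\le\max\{\omega^2\delta^2,r_n^2\}M_n.$$

By the definition of $U$, the Cauchy–Schwarz inequality and (2.11),

$$R_{n+1}=r_nR_n+(1-r_n)\int_{S_{n+1}\setminus S_n}a_{n+1}D_n^2\,d\mu\le r_nR_n+(1-r_n)\delta\|D_n\|_\mu^2.$$

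Since $r_n+(1-r_n)\omega\delta\ge\max\{r_n,\omega\delta\}$, these two estimates give

$$M_{n+1}\le M_n-(1-\omega\delta)(1-r_n)M_n.$$

Thus $M_n\le CK^2$ and $\sum_{n\ge n_0}(1-r_n)M_n\le CK^2$. Consequently,

$$\sup_n\|D_n\|_\mu^2+\int_SU\,d\mu\le CK^2. \tag{2.15}$$

For $n\ge n_0$ we have $W_{n+1}^2\le U$ on $S_n$ and $W_{n+1}^2\le D_n^2$ off $S_n$. So $\|W_n\|_\mu\le CK$ for all $n$. By (2.10), the same bound holds for $\|x^n-x_*\|$ and $\|z^n-x_*\|$.

Next, Lemma 2.3 and (2.11) give

$$\|D_{n+1}\|_\mu^2\le\omega^2\delta^2\|D_n\|_\mu^2+\int_{S_n}D_{n+1}^2\,d\mu. \tag{2.16}$$

On $S_n$ we have $D_{n+1}^2\le U$, and on $S$ we have $D_n=W_n-W_{n+1}\to0$ pointwise. By dominated convergence, the integral in (2.16) tends to zero. Hence $\|D_n\|_\mu\to0$.

Put $\Phi=0$ off $S$. The bounds on $W_{n+1}$ and dominated convergence show that $W_n\to\Phi$ in $L^2(\mu)$. By (2.10) and $\sum1/t_n=\infty$, also $p_n\to\Phi$ in $L^2(\mu)$. Therefore

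$$x^n\to x_*+\Phi(Q)e. \tag{2.17}$$

(2) The sequence $(d^n)$ is bounded. Take $n$th roots in Theorem 2.2(1), let $n\to\infty$, and then let $\tau\downarrow\tau_\theta$.

(3) For $n\ge n_0$, Lemma 2.4(2) gives on $S_n$

$$D_{n+1}^2+a_n(1-a_n)Z_n^2\le2a_{n+1}W_{n+1}^2+3a_n(1-a_n)Z_n^2\le\frac{3t_{n+1}}\eta(E_n-E_{n+1}).$$

For each $\lambda$, the differences $E_n-E_{n+1}$ add up to at most $U$. By (2.15),

$$\sum_{n\ge n_0}n^{-\gamma}\int_{S_n}\big(D_{n+1}^2+a_n(1-a_n)Z_n^2\big)\,d\mu\le CK^2.$$

Multiplying (2.16) by $(n+1)^{-\gamma}$ and summing now gives $\sum n^{-\gamma}\|D_n\|_\mu^2\le CK^2$. Also,

$$2t_{n+1}^2\alpha_n\big(f(z^n)-f(x_*)\big)=\int a_nZ_n^2\,d\mu\le\|D_n\|_\mu^2+\int_{S_n}a_n(1-a_n)Z_n^2\,d\mu.$$

For $n<n_0$ the right side is at most $CK^2$. We conclude that

$$\sum_{n\ge1}n^\gamma\alpha_n\big(f(z^n)-f(x_*)\big)\le CK^2. \tag{2.18}$$

If $\varepsilon_n\ge2^{-n}$, Theorem 2.2(2) yields

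$$\sum_{j\le n}j^\gamma\alpha_j\ge n\,(n!)^{\gamma/n}(\alpha_1\cdots\alpha_n)^{1/n}\ge c\,n^{1+\gamma}\min\{\alpha_1,1/\ell_n\},$$

and the claim follows from (2.18).

Otherwise $\|G^j\|\le2^{-n}\|G^1\|$ for some $j\le n$. From $\|Qe\|^2\le\|e\|\|Q^2e\|$ we get $\|G^1\|\le\ell_1K$. Hence

$$f(z^j)-f(x_*)\le\|G^j\|\|z^j-x_*\|\le C2^{-n}\ell_nK^2,$$

which again gives the claim. ∎

The iterates therefore have a limit. Our main theorem determines when this limit solves the problem.

**Theorem 2.7.** *Assume (A1), (A2) and $\delta(1+\theta)<1$. The following statements are equivalent.*

1. *For every $\alpha_1>0$, the sequence $(x^n)$ converges to a solution of (1.1).*
2. $\displaystyle\sum_{n\ge1}\frac{n^\gamma}{\ell_n}=\infty$.

*If (2) holds, the limit is $x_*$. If (2) fails, the limit is not a solution for any sufficiently small $\alpha_1$. If (2) fails and $\operatorname{supp}\mu$ has a finite accumulation point, the limit is not a solution for any $\alpha_1>0$.*

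*Proof.* Since $\mu$ has no atom at $0$, the limit in (2.17) is a solution exactly when $\Phi=0$ $\mu$-almost everywhere. In that case it equals $x_*$.

Suppose that, for some $\alpha_1$, the limit is not a solution. Then $\Phi\ne0$ on a subset of $S$ of positive measure, and Lemma 2.4 gives $\sum n^\gamma\alpha_n<\infty$. By Fatou's lemma,

$$\liminf_{n\to\infty}\|G^n\|^2=\liminf_{n\to\infty}\int\lambda^2q_n^2\,d\mu\ge\int_S\lambda^2\Phi^2\,d\mu>0.$$

Hence $\inf_n\varepsilon_n>0$. Since $\ell_n\ge\ell_1$, Theorem 2.2(2) gives $(\alpha_1\cdots\alpha_n)^{1/n}\ge c'/\ell_n$ for some $c'>0$ depending on the run. Applying (1.2) with $c_n=n^\gamma\alpha_n$, we get

$$c'\sum_{n\ge1}\frac{(n!)^{\gamma/n}}{\ell_n}\le\mathrm e\sum_{n\ge1}n^\gamma\alpha_n<\infty.$$

As $(n!)^{1/n}\ge n/\mathrm e$, statement (2) fails.

Conversely, suppose that (2) fails. By Theorem 2.2(1),

$$\sigma:=\sum_{n\ge1}t_{n+1}\alpha_n\le t_2\alpha_1+C\sum_{n\ge1}n^\gamma\min\{\alpha_1,1/\ell_n\}<\infty.$$

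In particular, $\alpha_n\to0$ and $S=(0,\infty)$. By dominated convergence, $\sigma\to0$ as $\alpha_1\to0$.

For complex $\lambda$, put $m_n=\max\{|p_n|,|W_n|\}$. The polynomial identities (2.9) and (2.10) give

$$|W_{n+1}-W_n|\le t_{n+1}\alpha_n|\lambda|m_n,\qquad m_{n+1}\le(1+t_{n+1}\alpha_n|\lambda|)m_n.$$

Thus $m_n\le\exp(\sigma|\lambda|)$, and $W_n$ converges locally uniformly on $\mathbb C$. So $\Phi$ extends to an entire function with

$$|\Phi(\lambda)-1|\le\sigma|\lambda|\exp(\sigma|\lambda|).$$

If the limit were a solution, this function would vanish on $\operatorname{supp}\mu$. Evaluating at any fixed point of the support rules this out when $\sigma$ is small. If the support has a finite accumulation point, the identity theorem and $\Phi(0)=1$ rule it out for every $\sigma$. ∎

For $\gamma=0$, statement (2) says that $\nabla f(x^1)$ is quasi-analytic for $Q$. We now show that the bound on $\delta$ in Theorem 2.6 cannot be raised. We do not treat the case $\delta(1+\theta)=1$.

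**Proposition 2.8.** *Assume (A2) and $\delta(1+\theta)>1$, and let $\alpha_1>0$. There are an unbounded diagonal operator $A$ on the space of square-summable sequences and a starting point satisfying (A1) for which $(x^n)$ is unbounded.*

*Proof.* It suffices to construct a finite atomic measure $\mu$ on $(0,\infty)$ with finite moments. We then take $b=0$, let the atoms be the eigenvalues of $Q$, and let their masses be the squared coordinates of $x^1$.

The polynomial $q_j$ has degree $j-1$. So the numbers $\alpha_j$ and $\|d^j\|$ with $j\le n$ depend only on the moments of $\mu$ of order at most $2n$. They depend continuously on these moments wherever $d^1,\dots,d^n$ are nonzero.

Fix $\rho>1$ and $N$ such that $\delta(1+\theta_{j+1})>\rho$ for $j\ge N$. Suppose that a finitely supported measure satisfies

$$d^j\ne0\quad(j\le n),\qquad\|d^{j+1}\|>\rho\|d^j\|\quad(N\le j<n). \tag{2.19}$$

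A single atom does so for $n=1$.

Add an atom of mass $\Lambda^{-2n-1}$ at $\Lambda$, and let $\Lambda\to\infty$. The moments of order at most $2n$ change by at most $1/\Lambda$. Hence (2.19) persists, and $G^n$ and $\nabla f(x^n)$ stay bounded. However, $\|Qd^n\|\to\infty$. Thus $\alpha_{n+1}\to0$, with equality in (2.1), and (2.2) gives

$$\|d^{n+1}\|/\|d^n\|\to\delta(1+\theta_{n+1}).$$

For large $\Lambda$, condition (2.19) therefore holds with $n+1$ in place of $n$.

Each condition (2.19) is open in finitely many moments. If the successive atoms increase fast enough, the limiting measure has finite moments and satisfies all these conditions. Then $\|z^n-x^{n+1}\|\to\infty$, so $(x^n)$ is unbounded. ∎

## 3. Examples

The results of this section are exact consequences of Section 2. We assume (A2) and $\delta(1+\theta)<1$. Here constants may also depend on the data and on $\alpha_1$.

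**Example 3.1 (bounded operators).** Let $A$ be bounded, for instance a blurring operator, and suppose that $L\in\operatorname{supp}\mu$. Then $\ell_n\to L$. Combining Theorem 2.6(2) with the lower bound used in [1] gives

$$\min\{\alpha_1,\delta/L\}\le\lim_{n\to\infty}\alpha_n\le\tau_\theta/L.$$

The upper bound is $2/L$ for summable inertia. It is $4/(3L)$ for the inertial schedule and the value $\delta=0.4$ used in the experiments of [1].

**Example 3.2 (Dirichlet energy).** Let $H=L^2(\mathbb R)$ and $f(x)=\frac12\int|x'|^2$, so that $x_*=0$ and $Qx=-x''$. For $s>0$, let $x^1$ have Fourier transform $\exp(-|\xi|^{2/s})$. Up to a factor independent of $k$,

$$\|Q^kx^1\|^2=2^{-2ks}\,\Gamma(2ks+s/2).$$

Stirling's formula gives $\ell_n\asymp n^s$. Since $\operatorname{supp}\mu=[0,\infty)$, Theorem 2.7 shows that, for each $\alpha_1>0$,

$$x^n\to x_*\quad\Longleftrightarrow\quad s\le1+\gamma.$$

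In this example the individual stepsizes satisfy $\alpha_n\asymp n^{-s}$. The upper bound is Theorem 2.2(1). For the lower bound, expand $q_n$ in the Legendre polynomials of $[1,2]$, whose values at $0$ grow at most exponentially. This gives

$$1=q_n(0)\le C^n\|q_n\|_{L^2(1,2)}.$$

The density of $\nu$ is bounded below on $[1,2]$, so $\varepsilon_n\ge c^n$. Theorem 2.2 then yields

$$(cn^{-s})^{2n}\le\alpha_1\cdots\alpha_{2n}\le C^n(n!)^{-s}\alpha_n^n,$$

and hence $\alpha_n\ge c'n^{-s}$.

**Example 3.3 (compact support).** For the same $f$, let $x^1\ne0$ be smooth and compactly supported. We use Chernoff's form of the Denjoy–Carleman theorem [18]: if all derivatives of a smooth function $v$ lie in $L^2(\mathbb R)$, if $\sum\|v^{(2n)}\|^{-1/(2n)}=\infty$, and if $v$ vanishes to infinite order at a point, then $v=0$.

Applied to $v=G^1\ne0$, it gives $\sum\ell_n^{-1/2}<\infty$. By monotonicity, $n\ell_n^{-1/2}$ is bounded, so $\sum n/\ell_n<\infty$. Since $\mu$ has no atoms, Theorem 2.7 shows that the limit is not a solution for any $\alpha_1$.

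TABLE 1. Whether the limit minimizes the Dirichlet energy. Each entry holds for every $\alpha_1>0$.

| Starting function | Summable inertia, $\delta<1$ | FISTA inertia, $\delta<1/2$ |
|---|---|---|
| $\exp(-t^2/4)$ (the case $s=1$) | yes | yes |
| $1/(1+t^2)$ (the case $s=2$) | no | yes |
| nonzero, smooth, compactly supported | no | no |

**Remark 3.4.** Unbounded operators lie outside the hypotheses of [1], so these examples do not contradict its convergence theorem. The criterion nevertheless affects bounded approximations.

Suppose that $\operatorname{supp}\mu$ is unbounded. Restrict the problem and the initial error to the spectral subspace of $Q$ for $[0,N]$. The moments of the truncated measures converge to those of $\mu$, and no $d^j$ of the full run vanishes. As in Proposition 2.8, the error of the truncated run at each fixed iteration therefore tends to $\|x^n-x_*\|$ as $N\to\infty$.

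If the full run reaches $x_*$ in the limit, the number of iterations needed for a given accuracy stays bounded as $N\to\infty$. Otherwise $\inf_n\|x^n-x_*\|>0$, since no $p_n$ vanishes on all of $\operatorname{supp}\mu$. The number of iterations then tends to infinity for every sufficiently small tolerance.

## 4. Conclusion

On least squares problems, the self-adaptive stepsize of [1] is controlled by the power method estimates $\ell_n$ of the initial gradient. Under (A1), (A2) and $\delta(1+\theta)<1$, the iterates converge strongly, and the objective satisfies a best-iterate bound with $\ell_n$ in place of the Lipschitz constant. The method reaches a solution for every initial stepsize exactly when $\sum n^\gamma/\ell_n=\infty$. Nesterov inertia therefore enlarges the class of starting points from which the problem is solved, while inertia with limit below one leaves this class unchanged. Our proofs rely on the spectral decomposition, and we leave open the case of a nonsmooth term such as the $\ell_1$ norm.
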